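\documentclass[pre,onecolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Linear Flow in Parallel Tempering: The Cost of a Single Side Branch}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Feedback optimization of parallel tempering seeks temperatures for which the flow distribution is linear in the node number. Nadler and Hansmann argued that this rule keeps the flow along the main branch optimal even under broken ergodicity. We give a counterexample and determine the worst possible loss in a class of two-branch models. The models have the density of states of $V$ free spins, temperatures from infinity to zero, exchanges between randomly chosen neighbors, and instantaneous relaxation within each branch. A dead-end side branch holds between $1/4$ and $3/4$ of the states at each energy above a threshold, and joins the main branch only at the hottest node. In every such model, about $\sqrt V$ nodes with constant acceptance rates give a round-trip time $\tau$ of order $V$. Exactly linear flow can be attained with any number $N+1$ of nodes, but in the worst case it makes $\ln\tau$ of order $\ln N+V/\ln^2N$, compared with $\ln N+V/N^2$ for constant acceptance rates. For large $V$ there is a model in which every ladder with linear flow, of any size, has $\tau\ge\exp(cV^{1/3})$. The exponent $1/3$ is the largest possible in the class. The proofs apply to the full system of interacting replicas.
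\end{abstract}

\maketitle

\section{Introduction}

Simulations of proteins and glasses are slowed down by free energy barriers. Parallel tempering (PT) \cite{Geyer,HN,H97} circumvents these barriers by letting replicas of the system travel along a ladder of temperatures. Its efficiency depends on where the temperatures, or nodes, are placed, and is commonly measured by the time $\tau$ of a round trip between the ends of the ladder.

Two rules for placing the nodes are in wide use. The first makes all acceptance rates equal. The second is the feedback method of Trebst, Katzgraber, and coworkers \cite{THT,KTHT,TTH}. It measures the flow distribution $f_n$, the fraction of replicas at node $n$ whose last visit to an end of the ladder was to the cold end. The nodes are then moved until $f_n$ is linear in $n$.

Nadler and Hansmann \cite{NH} showed that the two rules agree when a replica performs a one-dimensional hopping process. They attributed the disagreement seen in simulations to broken ergodicity, which turns the chain of nodes into a tree of basins. In their final section they argued that linear flow still optimizes the flow along the main branch of this tree, and left the effect of constant acceptance rates open. Later work on the number of replicas and on first passage times builds on flow optimization \cite{NH2,NMH}.

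The limitations of the linear rule have been studied mainly through simulations \cite{Hamze,Rozada}. Hamze et al.\ \cite{Hamze} observed that the feedback iteration can open very wide intervals. They suspected high sensitivity and insufficient statistics, and stabilized the iteration while keeping its goal. Vousden et al.\ \cite{Vousden} warned that concentrating nodes in one region may obstruct exchange elsewhere. On the rigorous side, there are systems on which tempering itself is slow \cite{BR,WSH}, and exact round-trip formulas when energies decorrelate between exchanges \cite{Syed}. These results do not decide whether a perfectly converged feedback scheme can fail where tempering works well. We know of no earlier bound on this loss.

Here we show that one side branch suffices for such a failure. We consider models of size $V$ with two branches of comparable weight, which relax instantly inside but communicate only at the hottest node. Constant acceptance rates achieve the optimal order $\tau\sim V$ in all of them. Linear flow can force $\tau\ge\exp(cV^{1/3})$, whatever the number of nodes. In the worst case, a linear ladder with $N$ intervals suffers the exponential penalty of an evenly spaced ladder with only of order $\ln N$ intervals. We prove matching upper bounds for both statements within this class, up to constants in the exponent.

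Section~\ref{model} defines the models and treats constant acceptance rates. Section~\ref{linear} shows that linear flow can always be attained and bounds its cost from above. Section~\ref{stripes} constructs the examples. Two estimates are deferred to the appendices. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Parallel Tempering with a Side Branch}
\label{model}

Let the energy take the values $E=0,\dots,V$, with density of states proportional to $\binom VE$. We parametrize the inverse temperature by $e^{-\beta}=\tan^2\theta$. A \emph{ladder} is a sequence
\begin{equation}
\pi/4=\theta_0>\theta_1>\dots>\theta_N=0,\qquad N\ge2 .
\end{equation}
Node $0$ is at infinite and node $N$ at zero temperature, which reverses the numbering of Ref.~\cite{NH}. Link $n$ joins nodes $n-1$ and $n$ and has length $\delta_n=\theta_{n-1}-\theta_n$. The energy distribution $\rho_n$ at node $n$ is binomial with parameters $V$ and $\sin^2\theta_n$.

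A fraction $g_1(E)$ of the states at energy $E$ belongs to the main branch, and the remaining fraction $g_0(E)=1-g_1(E)$ to the side branch. A \emph{landscape} is any choice with
\begin{equation}
g_1(E)=1\quad\text{for }E<E_*,\qquad \tfrac14\le g_1(E)\le\tfrac34\quad\text{for }E\ge E_*,
\label{class}
\end{equation}
for some $1\le E_*\le V$. Let $m_n=\sum_E\rho_n(E)g_1(E)$ and $s_n=1-m_n$ be the weights of the branches at node $n$. The weight $s_n$ lies between $1/4$ and $3/4$ times the probability that $E\ge E_*$, and this probability decreases with $n$. Hence
\begin{equation}
m_n\ge\tfrac14,\qquad s_j\le3s_i\quad\text{for }i\le j,
\label{weights}
\end{equation}
and $s_n$ vanishes only for $n=N$.

For the dynamics we adopt the assumptions of Machta's double-well model \cite{Machta}: relaxation within a branch is instantaneous, and the branch can change only at the hottest node. In continuous time, each link attempts an exchange at rate one. The energies $E$ at node $n-1$ and $E'$ at node $n$ are drawn afresh within the current branches, and the exchange is accepted with the Metropolis probability
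\begin{equation}
\min\bigl[1,e^{(\beta_n-\beta_{n-1})(E'-E)}\bigr].
\label{metro}
\end{equation}
On link $N$ we have $E'=0$, and the exchange is accepted exactly when $E=0$. At node $0$ the branch is redrawn from its equilibrium distribution at rate one. Performing one of these $N+1$ moves at random in each discrete time step would only multiply mean times by $N+1$. The resulting tree has a single bifurcation, and its side branch is a dead end.

Let $\sigma_n=1$ if the replica at node $n$ is in the main branch, and $\sigma_n=0$ otherwise. Let $\mu$ be the distribution under which the $\sigma_n$ are independent with means $m_n$, and write $\av{\cdot}$ for its averages. The exchange rate $\alpha_n=\alpha_n(\sigma_{n-1},\sigma_n)$ on link $n$ satisfies
\begin{equation}
\mu(\sigma_{n-1}=\xi,\sigma_n=\xi')\,\alpha_n(\xi,\xi')
=\sum_{E,E'}g_\xi(E)g_{\xi'}(E')
\min\bigl[\rho_{n-1}(E)\rho_n(E'),\rho_{n-1}(E')\rho_n(E)\bigr].
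\label{rates}
\end{equation}
The right side is symmetric in $\xi,\xi'$, so detailed balance holds with respect to $\mu$.

The observed acceptance rate is $W_n=\av{\alpha_n}$. It does not depend on the landscape, and tends to one uniformly as $\delta_n\to0$. Any two distributions $P,Q$ obey $\frac12(\sum\sqrt{PQ})^2\le\sum\min(P,Q)\le\sum\sqrt{PQ}$. For the two distributions in Eq.~(\ref{rates}), $\sum\sqrt{PQ}=\cos^{2V}\delta_n$. Since $e^{-\delta^2}\le\cos\delta\le e^{-\delta^2/2}$ on $[0,\pi/4]$,
\begin{equation}
\tfrac12e^{-4V\delta_n^2}\le W_n\le e^{-V\delta_n^2}.
\label{W}
\end{equation}

A replica in the main branch moves toward the cold end at a rate of at least this order. For $\xi=\xi'=1$, the right side of Eq.~(\ref{rates}) is at least $W_n/16$. For $\xi=1$, $\xi'=0$, it is at least $1/16$ of the equilibrium probability of an accepted exchange with $E'\ge E_*$. That probability is at least $W_ns_n$, because Eq.~(\ref{metro}) increases with $E'$. Thus
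\begin{equation}
\alpha_n\ge W_n/16\qquad\text{whenever }\sigma_{n-1}=1 .
\label{alpha}
\end{equation}

We now tag one replica. Its position $n$ together with the whole configuration $\sigma$ is a reversible Markov chain with stationary distribution $\mu(\sigma)/(N+1)$. It is irreducible by Eq.~(\ref{alpha}). We use its standard description as an electrical network \cite{LP}. An edge $e$ is an unordered pair of states joined by a move, and its conductance $c_e$ is $\mu(\sigma)$ times the rate out of the endpoint $(n,\sigma)$. For functions $u,u'$ of $(n,\sigma)$, with differences $\nabla_e$ along edges, put
\begin{equation}
\D(u,u')=\sum_ec_e\,\nabla_eu\,\nabla_eu',\qquad
\D(u)=\D(u,u)=\sum_j\D^{\rm link}_j(u)+\sum_n\D^{\rm node}_n(u).
\end{equation}
Here $\D_j^{\rm link}$ collects the edges on which the tagged replica crosses link $j$, and $\D_n^{\rm node}$ those on which it stays at node $n$.

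Let $h_n(\sigma)$ be the probability that the tagged replica, started from $(n,\sigma)$, reaches node $N$ before node $0$. The function $h$ is harmonic for $0<n<N$, with $h_0=0$ and $h_N=1$. It vanishes when $\sigma_n=0$, since a replica in the side branch cannot enter node $N$. By time reversal, the stationary flow distribution is
\begin{equation}
f_n=\av{h_n}.
\end{equation}
The total flow $J$ is the rate at which replicas leave node $0$ and go on to reach node $N$ before returning. All of it runs along the main branch. The long-run mean round-trip time of one replica is $\tau=(N+1)/J$.

Summation by parts gives, for any function $\psi$ with constant values $\psi_0$ and $\psi_N$ at the end nodes,
\begin{equation}
\D(h,\psi)=J\,(\psi_N-\psi_0).
\label{parts}
\end{equation}
In particular $\D(h)=J$. Taking for $\psi$ the indicator of $n\ge j$, and using detailed balance, gives
\begin{equation}
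J=\av{\alpha_j(h_j-h_{j-1})}\qquad\text{for every link }j.
\label{current}
\end{equation}

Write $R(n,n')=\sum_{j=n+1}^{n'}1/W_j$ and $R=R(0,N)$. The edges in $\D_j^{\rm link}$ carry the current $J$ and have total conductance $W_j$. The Cauchy--Schwarz inequality gives $J^2\le W_j\D_j^{\rm link}(h)$, and summing over $j$ yields the classical bound $JR\le1$. For the converse, Appendix~\ref{transport} shows that
\begin{equation}
\av{\sigma_n\sigma_{n'}|h_{n'}-h_n|}\le C\sqrt{J\,R(n,n')}\qquad\text{for }n<n'.
\label{move}
\end{equation}
For $n=0$ and $n'=N$ the left side is $m_0\ge1/4$. Hence \emph{for every landscape and every ladder,}
\begin{equation}
(N+1)R\le\tau\le C(N+1)R .
\label{tauR}
\end{equation}
The one-dimensional formula $\tau=(N+1)R$ of Refs.~\cite{NH,NH2} therefore survives the side branch, up to a constant factor.

By Eq.~(\ref{W}) and convexity, every ladder has $R\ge N\exp(\pi^2V/16N^2)$. If the $\delta_n$ are all equal, or the $W_n$ are all equal, then each $W_n$ is the acceptance rate of a link of length at most $\pi/4N$. \emph{For such ladders, on every landscape,}
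\begin{equation}
N^2e^{\pi^2V/16N^2}\le\tau\le CN^2e^{\pi^2V/4N^2},
\label{equal}
\end{equation}
\emph{and the lower bound holds for all ladders.} Thus $\tau\ge cV$ always, and constant acceptance rates give $\tau\le CV$ with $N=\lceil\sqrt V\rceil+1$.

\section{Linear Flow Distributions}
\label{linear}

Call a ladder \emph{linear} if $f_n=n/N$ for all $n$. Such ladders are the fixed points sought by the feedback scheme. We first show that they exist, so that a lower bound for all of them is not vacuous.

Equation~(\ref{current}) and $J\le1/R$ give
\begin{equation}
f_n-f_{n-1}=J+\av{(1-\alpha_n)(h_n-h_{n-1})}\le\frac1N\,e^{-\pi^2V/16N^2}+1-W_n .
\end{equation}
For fixed $V$ and $N$ there is therefore an $\epsilon\in(0,\pi/4N)$ such that $\delta_n=\epsilon$ implies $f_n-f_{n-1}<1/N$. The ladders with all $\delta_n\ge\epsilon$ form a simplex with barycentric coordinates $t_n=(\delta_n-\epsilon)/(\pi/4-N\epsilon)$. On this simplex the rates are continuous and the chain is irreducible, so $f$ is continuous.

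Put $d_n=\max[0,\,1/N-(f_n-f_{n-1})]$ and $S=\sum_nd_n$. By Brouwer's theorem the map $t\mapsto(t+d)/(1+S)$ has a fixed point, where $d_n=St_n$. No $t_n$ vanishes there, since $t_n=0$ implies $d_n>0$. If $S$ were positive, all $N$ increments of $f$ would be less than $1/N$, although they sum to one. So $S=0$, and all increments equal $1/N$. We conclude that \emph{every landscape has a linear ladder for every $N\ge2$.} The same argument with $d_n=\max[0,\,W_n-N^{-1}\sum_jW_j]$ produces a ladder with constant acceptance rates.

Next we bound the round-trip time of a linear ladder. For an integer $1\le z\le N/2$, the average of $\sigma_{z+1},\dots,\sigma_{2z}$ has mean at least $1/4$. By Hoeffding's inequality \cite{BLM}, it is below $1/8$ with probability at most $e^{-z/32}$. Any function $0\le u(\sigma)\le1$ therefore satisfies
\begin{equation}
\av u\le\frac8z\sum_{j=z+1}^{2z}\av{\sigma_ju}+e^{-z/32}.
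\label{average}
\end{equation}

Let $\sqrt N\le z\le N/20$ and take $u=h_{20z}=\sigma_{20z}h_{20z}$. Equation~(\ref{move}) gives $\av{\sigma_ju}\le f_j+C\sqrt{JR(z,20z)}$ for each $j$ in the sum. On a linear ladder, Eq.~(\ref{average}) becomes
\begin{equation}
\frac{20z}N\le\frac{16z}N+C\sqrt{JR(z,20z)}+e^{-z/32}.
\end{equation}
For large $N$ the last term is at most $z/N$, and so $JR(z,20z)\ge c/N$.

The choices $z=20^i\lceil\sqrt N\rceil$ provide at least $c\ln N$ disjoint blocks of links. One of them has total length at most $C/\ln N$. For that block, Eq.~(\ref{W}) gives $R(z,20z)\le2N\exp(CV/\ln^2N)$. Hence \emph{every linear ladder on every landscape satisfies}
\begin{equation}
\tau\le CN^3\exp\bigl(CV/\ln^2N\bigr).
\label{upper}
\end{equation}
For the bounded values of $N$ excluded above, this follows directly from Eqs.~(\ref{W}) and (\ref{tauR}). Choosing $N=\lceil\exp(V^{1/3})\rceil$ shows that \emph{every landscape has a linear ladder with}
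\begin{equation}
\tau\le\exp\bigl(CV^{1/3}\bigr).
\label{upperthird}
\end{equation}

\section{Striped Landscapes}
\label{stripes}

To attain these bounds we let the two branches take turns in being the larger one. For an integer $1\le k\le\sqrt V/48$, the \emph{striped landscape} has $E_*=\lceil V/8\rceil$ and, for $E\ge E_*$,
\begin{equation}
g_1(E)=\begin{cases}3/4&\text{if }\lfloor8kE/V\rfloor\text{ is odd},\\ 1/4&\text{if }\lfloor8kE/V\rfloor\text{ is even}.\end{cases}
\end{equation}
The range $1/4\le E/V<1/2$ consists of $2k$ stripes of width $1/8k$, and the highest is odd. Call the closed middle half of a stripe its core.

At node $n$, the variable $E/V$ has mean $\sin^2\theta_n$ and variance at most $1/4V$. If the mean lies in a core, Chebyshev's inequality puts $E/V$ outside that stripe with probability at most $256k^2/V\le1/9$. Then $m_n\ge2/3$ for an odd stripe and $m_n\le1/3$ for an even one. Similarly, $s_n\ge\frac14(1-16/V)\ge1/5$ whenever $\sin^2\theta_n\ge1/4$.

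Suppose that all links have length at most $1/16k$. Since $\sin^2\theta$ has slope at most one, every core then contains a node. We obtain nodes $1\le p_1<q_1<\dots<p_k<q_k<N$ with
\begin{equation}
m_{p_i}\ge\tfrac23,\qquad m_{q_i}\le\tfrac13,\qquad s_n\ge\tfrac15\quad\text{for all }n\le q_k .
\label{pairs}
\end{equation}
We will show that a linear ladder has room for only $C\ln N$ such pairs.

The reason is easy to see if the replicas are imagined to move independently. The probability of reaching the cold end first would then increase along the main branch, so $f_n/m_n$ would increase with $n$. With $f_n=n/N$, each rise of $m_n$ from $1/3$ to $2/3$ would at least double $n$. This is only a heuristic, because the rates of a replica depend on the branches of its neighbors, and these are slow variables. The proof has to control that dependence.

We begin with an exact monotonicity property, valid for every landscape and ladder. For $n<n'$ and $\sigma_n=\sigma_{n'}=1$, put $\Delta=h_{n'}(\sigma)-h_n(\sigma)$. Suppose that the minimum of $\Delta$ over all such triples $(n,n',\sigma)$ is negative, and choose a minimizer with $n'-n$ as small as possible. The boundary values force $0<n<n'<N$.

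Subtract the harmonic equations at $(n,\sigma)$ and $(n',\sigma)$. The rates do not depend on which replica is tagged. Hence, following both replicas through each move, the changes of $\Delta$ weighted by the rates sum to zero. An exchange of the two replicas with each other turns $\Delta$ into $-\Delta>\Delta$. Any other move preserves their order and their branches, and so cannot decrease $\Delta$. It follows that no move of positive rate changes $\Delta$. But the exchange on link $n+1$ has positive rate by Eq.~(\ref{alpha}). It either changes the sign of $\Delta$ or produces a minimizer with smaller $n'-n$, a contradiction.

Thus $h_n(\sigma)$ is nondecreasing along the nodes with $\sigma_n=1$. Equivalently,
\begin{equation}
h_n=\sigma_nH_n,\qquad H_n(\sigma)=\max_{j\le n}h_j(\sigma).
\label{mono}
\end{equation}
The averages $F_n=\av{H_n}$ are nondecreasing, and $f_n\le F_n\le1$.

Consider a group of $w$ consecutive pairs $(p_i,q_i)$, with first node $x$ and last node $y$. Define
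\begin{equation}
Y=\frac1w\sum_{i\in\text{group}}(\sigma_{p_i}-\sigma_{q_i}),\qquad B=\{Y\le\tfrac16\}.
\end{equation}
By Eq.~(\ref{pairs}) we have $\av Y\ge1/3$, so Hoeffding's inequality gives $\mu(B)\le e^{-w/36}$. By Eq.~(\ref{mono}),
\begin{equation}
f_{p_i}\ge\av{\sigma_{p_i}H_x},\qquad f_{q_i}\le\av{\sigma_{q_i}H_x}+F_y-F_x .
\end{equation}
If $f$ is nondecreasing, then $f_{p_i}\le f_{q_i}$, and averaging over the group yields
\begin{equation}
F_y-F_x\ge\av{H_xY}\ge\tfrac16F_x-\tfrac76\av{H_x1_B}.
\end{equation}
Consequently,
\begin{equation}
F_y\le\tfrac{13}{12}F_x\quad\Longrightarrow\quad\av{H_x1_B}\ge\tfrac1{14}F_x .
\label{dichotomy}
\end{equation}
Either $F$ grows by a fixed factor across the group, or a fixed fraction of $F_x$ comes from the rare event $B$.

The second alternative is limited by the relaxation of the other replicas. Let the ladder be linear, put $L=\ln N$, and let $N$ exceed a sufficiently large absolute constant. Appendix~\ref{equilibrium} proves that
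\begin{equation}
N\av{H_x1_B}\le C\Bigl[z\,\mu(B)+\frac{wL^4y}z\Bigr]
\qquad\text{for every integer }z\ge\max(y,L^5).
\label{rare}
\end{equation}
This holds whenever $1\le x\le y\le q_k$ and $w\ge1$, for any event $B$ determined by at most $2w$ of the variables $\sigma_1,\dots,\sigma_y$. Taking the certain event and $w=1$ shows in particular that
\begin{equation}
F_n\le CL^5/N\qquad\text{for }1\le n\le\min(q_k,L^5).
\label{Fsmall}
\end{equation}

Call a group \emph{stagnant} if $yF_y\le\frac{13}{12}xF_x$. A stagnant group has $y\le2x$ and $F_y\le\frac{13}{12}F_x$. Combine Eqs.~(\ref{dichotomy}) and (\ref{rare}), using $F_x\ge x/N$ and $z=\max(2x,\lceil L^5\rceil)$. After division by $x$, we find that a stagnant group must satisfy
\begin{equation}
1\le C\Bigl[\frac zx\,e^{-w/36}+\frac wL\Bigr].
\label{stagnant}
\end{equation}

We now count the pairs in two ranges.

(i) For $x\ge L^5$ we have $z/x=2$. Fix $w$ as a sufficiently large absolute constant. Then Eq.~(\ref{stagnant}) fails for large $N$, so each group multiplies $nF_n$ by more than $13/12$. For $n\ge1$ this nondecreasing quantity lies between $1/N$ and $N$. There are therefore at most $CL$ successive groups, and at most $CL$ pairs with $p_i\ge L^5$.

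(ii) For $y<L^5$ we have $z/x\le2L^5$. With $w=\lceil\sqrt L\rceil$, Eq.~(\ref{stagnant}) again fails for large $N$. In this range $nF_n$ lies between $1/N$ and $CL^{10}/N$, by Eq.~(\ref{Fsmall}). There are at most $C\ln L$ successive groups, and at most $C\sqrt L\ln L$ pairs with $q_i<L^5$.

At most one pair belongs to neither range. Hence $k\le C_0\ln N$ for an absolute constant $C_0$. For bounded $N$ the same follows from $k\le N$. Our only assumption on the linear ladder was that it has no link longer than $1/16k$. With Eqs.~(\ref{W}) and (\ref{tauR}) we arrive at the main result. \emph{On the striped landscape with $k\le\sqrt V/48$, every linear ladder with $C_0\ln N<k$ has a link longer than $1/16k$, and}
\begin{equation}
\tau\ge(N+1)\exp\Bigl(\frac V{256k^2}\Bigr).
\label{main}
\end{equation}

Two choices of $k$ are of interest. First let $N$ be given, and take $k=\lfloor C_0\ln N\rfloor+1$. If $k\le\sqrt V/48$, then Eq.~(\ref{main}) applies. Otherwise $V/\ln^2N$ is bounded, and we use $\tau\ge N^2$. Together with Eq.~(\ref{upper}), this shows that \emph{for all $V\ge1$ and $N\ge2$,}
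\begin{equation}
c\Bigl(\ln N+\frac V{\ln^2N}\Bigr)
\le\sup_{\text{landscapes}}\ \inf_{\substack{\text{linear ladders}\\ \text{with $N$ links}}}\ln\tau
\le C\Bigl(\ln N+\frac V{\ln^2N}\Bigr).
\label{sharp}
\end{equation}
For constant acceptance rates, Eq.~(\ref{equal}) has $V/N^2$ in place of $V/\ln^2N$.

Second, take $k=\lfloor V^{1/3}\rfloor$ with $V$ large. Either Eq.~(\ref{main}) applies, or $\tau\ge N^2\ge e^{2k/C_0}$. \emph{On this one landscape, every linear ladder, with any number of nodes, has}
\begin{equation}
\tau\ge\exp\bigl(cV^{1/3}\bigr),
\label{third}
\end{equation}
\emph{while the best ladder has $\tau\le CV$.} By Eq.~(\ref{upperthird}), no landscape in the class (\ref{class}) allows a larger exponent. The total flow suffers in the same way. Since $1/J\ge R\ge\max(N,\max_n1/W_n)$, every linear ladder has $J\le\exp(-cV^{1/3})$, whereas $J\ge c/\sqrt V$ is attainable.

Exact linearity is not needed for Eqs.~(\ref{main}) and (\ref{third}). Their proof uses only that $f$ is nondecreasing and that $n/(KN)\le f_n\le Kn/N$ for a fixed $K$. The constants $C_0$ and $c$ then depend on $K$.

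A weaker bound holds if $f$ is merely nondecreasing, as the feedback step formulated in Ref.~\cite{NH} presupposes. Equation~(\ref{current}) gives $F_x\ge f_1\ge J\ge1/\tau$, while $\av{H_x1_B}\le e^{-w/36}$. By Eq.~(\ref{dichotomy}), each group of $w>36\ln(14\tau)$ pairs multiplies $F$ by more than $13/12$. So either $k\le C\ln^2\tau$ or some link is longer than $1/16k$. \emph{On the striped landscape with $k=\lfloor V^{2/5}\rfloor$ and $V$ large, every ladder with a monotone flow distribution therefore has $\tau\ge\exp(cV^{1/5})$.} We do not claim that this last exponent is optimal.

\section{Summary, Discussion, and Outlook}

The one-dimensional theory of Ref.~\cite{NH} yields a formula for the round-trip time and a linear rule for the flow distribution. In the two-branch models considered here, the formula remains correct up to a constant factor. The linear rule can always be satisfied, but satisfying it can turn a round-trip time of order $V$ into $\exp(cV^{1/3})$. Linear flow therefore does not guarantee optimal flow along the main branch.

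The cause is that $f_n$ responds to the weight of the side branch as well as to the resistance of the ladder. A linear ladder can resolve only logarithmically many alternations of that weight. If there are more, it must contain a link that jumps over a stripe's core, and this link becomes a bottleneck. The total density of states, and with it every acceptance rate, is the same as without the side branch.

These results concern the exact stationary flow distribution. Longer measurements, or damping that leaves the fixed points unchanged, cannot avoid them. One may instead impose a fixed lower limit on the acceptance rates and add nodes as needed, as in Ref.~\cite{Hamze}. By Eq.~(\ref{W}), this keeps all links shorter than $1/16k$ when $k$ is a small enough multiple of $\sqrt V$. On the corresponding striped landscape, linear flow then requires a number of nodes exponential in $\sqrt V$.

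Our examples are constructed for the purpose, and the constants have not been optimized. We have assumed instantaneous relaxation within branches, a bifurcation at the hottest node, a coldest node at zero temperature, and randomly chosen exchanges. The upper bounds, including the one for constant acceptance rates, are proved only for the class (\ref{class}). It remains open how large the loss can be on trees with many bifurcations, and whether it persists under the alternating exchange schedule analyzed in Ref.~\cite{Syed}.

\appendix

\section{Transport along the main branch}
\label{transport}

We prove Eq.~(\ref{move}) by the method of comparison paths \cite{DSC}. Estimates of this kind for untagged particles in a disordered lattice gas are known as moving particle lemmas \cite{Quastel}.

Fix $\sigma$ with $\sigma_n=\sigma_{n'}=1$. Let $a<b$ be consecutive nodes in $[n,n']$ with $\sigma_a=\sigma_b=1$. Move the tagged replica from $a$ to $b$ by exchanges on links $a+1,\dots,b$. The replica that was at $b$ is now at $b-1$. Move it to $a$ by exchanges on links $b-1,\dots,a+1$, which restores $\sigma$. Repeating this step gives a path from $(n,\sigma)$ to $(n',\sigma)$ that uses no edge twice.

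For an edge of this path on link $j$, let $\eta$ be the configuration at the endpoint where the moving replica is at $j-1$. It is obtained from $\sigma$ by interchanging the entries $a$ and $j-1$. By Eqs.~(\ref{weights}) and (\ref{alpha}),
\begin{equation}
\frac{\mu(\sigma)}{\mu(\eta)}=\frac{m_a\,s_{j-1}}{s_a\,m_{j-1}}\le12,\qquad
c_e\ge\frac{\mu(\eta)W_j}{16}.
\end{equation}
At most two edges belong to a given pair $(j,\eta)$, since the tag is either at $j-1$ or at the next node where $\eta$ equals one.

The pair $(j,\eta)$ and the node $a$ determine $\sigma$. The number of possible $a$ is at most $\lambda_j(\eta)$, defined as one plus the length of the run of zeros of $\eta$ immediately preceding node $j-1$. All $s_i\le3/4$, so $\av{\lambda_j^2}\le C$. Summing over the paths and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\av{\sigma_n\sigma_{n'}|h_{n'}-h_n|}
\le12\sum_e\lambda_j(\eta)\mu(\eta)|\nabla_eh|
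\le C\sqrt{\D(h)}\,\Bigl(\sum_{j=n+1}^{n'}\frac{\av{\lambda_j^2}}{W_j}\Bigr)^{1/2},
\end{equation}
where $e$ runs over the edges used. Since $\D(h)=J$, this is Eq.~(\ref{move}).

\section{Relaxation of the untagged replicas}
\label{equilibrium}

We prove Eq.~(\ref{rare}) for a linear ladder satisfying Eq.~(\ref{pairs}). The idea of controlling deviations from equilibrium by entropy production comes from the theory of hydrodynamic limits \cite{GPV}.

Put $v=\sqrt{h+1/N}$, so that $\av{v_n^2}=(n+1)/N$. The inequality $4(\sqrt r-\sqrt{r'})^2\le(r-r')(\ln r-\ln r')$ and Eq.~(\ref{parts}) give
\begin{equation}
\D(v)\le\tfrac14\D\bigl(h,\ln(h+1/N)\bigr)=\tfrac14J\ln(N+1)\le JL .
\label{entropy}
\end{equation}

We first bound the resistance up to node $y$. At all nodes up to $y$ both branches have weight at least $1/5$, so $\alpha_j\le25W_j$ for $j\le y$. On each edge, $\nabla_eh$ equals $\nabla_ev$ times the sum of the two values of $v$. Applying the Cauchy--Schwarz inequality to the current through link $j\le y$ gives
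\begin{equation}
J^2\le2\,\D_j^{\rm link}(v)\,\av{\alpha_j(v_{j-1}^2+v_j^2)}
\le150\,W_j\,\frac yN\,\D_j^{\rm link}(v).
\end{equation}
Divide by $W_j$, sum over $j\le y$, and use Eq.~(\ref{entropy}). The result is
\begin{equation}
JR(0,y)\le150\,Ly/N .
\label{resistance}
\end{equation}

Next we estimate how much $v_n$ depends on a single $\sigma_i$, for $1\le i\le y<n$. Let $\sigma^i$ be $\sigma$ with entry $i$ flipped. In $\av{[v_n(\sigma)-v_n(\sigma^i)]^2}$ it suffices to consider $\sigma_i=1$, since the configurations with $\sigma_i=0$ contribute $s_i/m_i\le3$ times as much. Put $\ell=\lceil20L\rceil$. The configurations containing $\ell$ consecutive zeros have probability at most $(N+1)(3/4)^\ell\le N^{-4}$. They contribute at most this amount, because differences of $v$ are at most one.

For any other $\sigma$, let $a_1<\dots<a_r=i$ be the nodes up to $i$ where $\sigma$ equals one. Move the replica at $a_1$ to node $0$ and convert it to the side branch. Then move the replica at $a_2$ to $a_1$, the one at $a_3$ to $a_2$, and so on. This path ends at $\sigma^i$ and leaves the tagged replica at $n$. It uses one conversion and each of the links $1,\dots,i$ once.

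Every configuration on the path differs from $\sigma$ at no more than three nodes, all at most $y$, and so has weight at least $c\mu(\sigma)$. Set $W_e=W_j$ for an edge on link $j$, and $W_e=1$ for the conversion. Equation~(\ref{alpha}) and $s_0\ge1/5$ give $c_e\ge c\mu(\sigma)W_e$. Along the path, $\sum_e1/W_e\le1+R(0,y)\le2R(0,y)$. The Cauchy--Schwarz inequality now yields
\begin{equation}
\mu(\sigma)[v_n(\sigma)-v_n(\sigma^i)]^2\le CR(0,y)\sum_{e\in\text{path}}c_e(\nabla_ev)^2 .
\end{equation}

Given an edge, $\sigma$ can be recovered from the origin and the destination of the moving replica, where conversion counts as one further possible destination. Both nodes lie within distance $\ell$ of that replica. Each edge is therefore used by at most $C\ell^2$ configurations. Summing over $\sigma$ gives
\begin{equation}
\av{[v_n(\sigma)-v_n(\sigma^i)]^2}\le C\bigl[L^2R(0,y)\,\D_n^{\rm node}(v)+N^{-4}\bigr].
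\label{flip}
\end{equation}

Let $\bar v_n$ be the average of $v_n$ over the at most $2w$ variables that determine $B$, with the others held fixed. Then $\bar v_n$ is independent of $B$, and $\av{\bar v_n^2}\le\av{v_n^2}$. The Efron--Stein inequality \cite{BLM} bounds $\av{(v_n-\bar v_n)^2}$ by the sum of the left side of Eq.~(\ref{flip}) over these variables. Since $h_n\le v_n^2\le2\bar v_n^2+2(v_n-\bar v_n)^2$, we obtain
\begin{equation}
\av{h_n1_B}\le2\mu(B)\frac{n+1}N+Cw\bigl[L^2R(0,y)\,\D_n^{\rm node}(v)+N^{-4}\bigr].
\label{onenode}
\end{equation}

If $2z>N$, Eq.~(\ref{rare}) follows at once from $H_x\le1$. Otherwise apply Eq.~(\ref{average}) to $u=H_x1_B$. For $z<n\le2z$, Eq.~(\ref{mono}) gives $\sigma_nH_x\le h_n$, so each term is bounded by Eq.~(\ref{onenode}). Equations~(\ref{entropy}) and (\ref{resistance}) give $R(0,y)\sum_n\D_n^{\rm node}(v)\le CL^2y/N$. Therefore
\begin{equation}
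N\av{H_x1_B}\le C\Bigl[z\,\mu(B)+\frac{wL^4y}z+\frac w{N^3}\Bigr]+Ne^{-z/32}.
\end{equation}
For large $N$ and $L^5\le z\le N/2$, both $w/N^3$ and $Ne^{-z/32}$ are at most $w/N\le wL^4y/z$. This proves Eq.~(\ref{rare}).

\begin{thebibliography}{99}

\bibitem{Geyer} C. J. Geyer, in \emph{Computing Science and Statistics: Proceedings of the 23rd Symposium on the Interface} (1991), p.~156.

\bibitem{HN} K. Hukushima and K. Nemoto, J. Phys. Soc. Jpn. \textbf{65}, 1604 (1996).

\bibitem{H97} U. H. E. Hansmann, Chem. Phys. Lett. \textbf{281}, 140 (1997).

\bibitem{THT} S. Trebst, D. A. Huse, and M. Troyer, Phys. Rev. E \textbf{70}, 046701 (2004).

\bibitem{KTHT} H. G. Katzgraber, S. Trebst, D. A. Huse, and M. Troyer, J. Stat. Mech. P03018 (2006).

\bibitem{TTH} S. Trebst, M. Troyer, and U. H. E. Hansmann, J. Chem. Phys. \textbf{124}, 174903 (2006).

\bibitem{NH} W. Nadler and U. H. E. Hansmann, \emph{Generalized ensemble and tempering simulations: A unified view}, Phys. Rev. E \textbf{75}, 026109 (2007), cond-mat/0605408.

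\bibitem{NH2} W. Nadler and U. H. E. Hansmann, Phys. Rev. E \textbf{76}, 065701 (2007).

\bibitem{NMH} W. Nadler, J. H. Meinke, and U. H. E. Hansmann, Phys. Rev. E \textbf{78}, 061905 (2008).

\bibitem{Hamze} F. Hamze, N. Dickson, and K. Karimi, \emph{Robust parameter selection for parallel tempering}, arXiv:1004.2840.

\bibitem{Rozada} I. Rozada, M. Aramon, J. Machta, and H. G. Katzgraber, \emph{Effects of setting the temperatures in the parallel tempering Monte Carlo algorithm}, arXiv:1907.03906.

\bibitem{Vousden} W. D. Vousden, W. M. Farr, and I. Mandel, Mon. Not. R. Astron. Soc. \textbf{455}, 1919 (2016), arXiv:1501.05823.

\bibitem{BR} N. Bhatnagar and D. Randall, in \emph{Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms} (2004), p.~478.

\bibitem{WSH} D. B. Woodard, S. C. Schmidler, and M. Huber, Electron. J. Probab. \textbf{14}, 780 (2009).

\bibitem{Syed} S. Syed, A. Bouchard-C\^ot\'e, G. Deligiannidis, and A. Doucet, J. R. Stat. Soc. B \textbf{84}, 321 (2022).

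\bibitem{Machta} J. Machta, Phys. Rev. E \textbf{80}, 056706 (2009), arXiv:0908.0012.

\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. (American Mathematical Society, 2017), Chap.~9.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013), Theorems 2.8 and 3.1.

\bibitem{DSC} P. Diaconis and L. Saloff-Coste, Ann. Appl. Probab. \textbf{3}, 696 (1993).

\bibitem{Quastel} J. Quastel, Ann. Probab. \textbf{34}, 1990 (2006).

\bibitem{GPV} M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, Commun. Math. Phys. \textbf{118}, 31 (1988).

\end{thebibliography}

\end{document}
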